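\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nsw}{\mathit{nsw}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Tractability for Conjunctive Queries\\ with Negation of Bounded Nest-Set Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanzinger showed that Boolean conjunctive queries with negation can be evaluated in polynomial time on every class of bounded nest-set width. We give a short, self-contained proof. A nest-set is removed in one step: project it out of each relation, and filter the projected tuples by testing whether they can be extended to it. No relation grows, and correctness follows by choosing a largest member of a chain.

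We also find nest-sets by a two-way branching rule. For a query of nest-set width at most $k$ over a domain of size $d\ge 2$, the resulting algorithm takes time $d^k$ times a fixed polynomial in the input size. In particular, satisfiability of a CNF formula $F$ of nest-set width at most $k$ is decidable in time $2^k|F|^{O(1)}$.
\end{abstract}

\section{Introduction}

Negation changes which hypergraphs make query evaluation easy. Boolean conjunctive queries are tractable on $\alpha$-acyclic hypergraphs~\cite{Yan}, but a negated atom can express a clause, and SAT is already NP-hard on such hypergraphs~\cite{OPS}. The stronger condition of $\beta$-acyclicity restores tractability, both for SAT~\cite{OPS} and for queries with negation~\cite{BB}. Lanzinger~\cite{Lan} relaxed this condition to bounded \emph{nest-set width} and proved that evaluation remains polynomial, with both the query and the database as input.

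That proof removes a nest-set through a sequence of translations, involving joins, a binary encoding of the domain, and propositional resolution. A later route, due to Capelli, Carmeli, Irwin and Salvati~\cite{CCIS}, compiles the query into a circuit and bounds its size by a more general width measure.

In this paper we work directly on the given relations. Let $s$ be a nest-set, and call a tuple \emph{blocked} if every way of adding values for $s$ violates some literal. We project $s$ out of each relation in which it occurs. Positive literals keep their unblocked tuples, and negative literals keep their blocked tuples. This is the entire elimination step. It extends to nest-sets a rule known for single variables~\cite{BCM,ZFOK}, as we explain in Section~\ref{sec:previous}. Our contributions are as follows.

\begin{itemize}
\item We prove Lanzinger's theorem in full, for arbitrary finite domains, arbitrary arities and literals of both signs. The proof consists of Lemma~\ref{lem:greedy}, Lemma~\ref{lem:elim} and a loop. It uses no outside result.
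\item We compute a nest-set elimination ordering of width at most $k$, if there is one, in time $2^k$ times a polynomial. The corresponding factor in~\cite{Lan} is $2^{O(k^2)}$.
\item Combining the two, we evaluate queries of nest-set width at most $k$ in time $\max\{2,|\Dom|\}^k$ times a fixed polynomial, where $\Dom$ is the domain. This also recovers the fixed-parameter tractability of SAT under this parameter.
\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:nsw} shows that nest-sets may be chosen greedily. Section~\ref{sec:find} gives the branching rule, which is needed only for the sharper time bounds. The main theorem is proved in Section~\ref{sec:main}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

A \emph{chain} is a family of sets any two of which are comparable under inclusion. A finite non-empty chain has a member that contains all the others.

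\subsection{Hypergraphs}

A hypergraph $H$ consists of a finite vertex set $V(H)$ and a family of subsets of $V(H)$, its edges. We write $\norm{H}$ for the number of vertices plus the number of edges. For $U\subseteq V(H)$, the hypergraph $H[U]$ has vertex set $U$, and its edges are the non-empty sets $e\cap U$ with $e$ an edge of $H$. Thus $H[U][W]=H[W]$ for $W\subseteq U$. We put $H-s=H[V(H)\setminus s]$.

\subsection{Conjunctive Queries}

A \emph{conjunctive query with negation} $q$ is a finite conjunction of positive literals $R(\vec v)$ and negative literals $\neg R(\vec v)$, where $\vec v$ is a tuple of variables. A database $D$ lists a finite domain $\Dom$ and the tuples of a relation $R^D$ for each symbol $R$. The \emph{evaluation problem} asks, given $q$ and $D$, whether some assignment of values in $\Dom$ to the variables $\vars(q)$ makes $q$ true. Throughout, $N$ denotes the combined size of $q$ and $D$. The problem is trivial for an empty domain, so we assume $\Dom\ne\emptyset$.

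We write $\Dom^X$ for the set of assignments $X\to\Dom$, and $a[Y]$ for the restriction of an assignment $a$ to $Y$. For a set $T$ of assignments, $\pi_Y(T)=\{t[Y]\mid t\in T\}$. Assignments $a$ and $b$ to disjoint sets of variables combine into $a\cup b$.

Let $L$ be the literal $R(\vec v)$ or $\neg R(\vec v)$. Its \emph{scope} $X_L$ is the set of variables in $\vec v$, and its \emph{table} is
\[
T_L=\{t\in\Dom^{X_L}\mid t(\vec v)\in R^D\}.
\]
One scan of $R^D$ computes $T_L$. From now on we regard an instance simply as a list $q$ of literals, each given by its sign, scope and table. This accounts for repeated variables and repeated relation symbols. Empty scopes are allowed. The hypergraph $H(q)$ has vertex set $\vars(q)$, and its edges are the non-empty scopes.

An assignment $a$ \emph{violates} $L$ if $a$ is defined on all of $X_L$ and either
\[
\text{$L$ is positive and } a[X_L]\notin T_L,
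\qquad\text{or}\qquad
\text{$L$ is negative and } a[X_L]\in T_L.
\]
A violation persists when $a$ is extended. A \emph{solution} of $q$ is an assignment in $\Dom^{\vars(q)}$ that violates no literal, and the evaluation problem asks whether there is one.

\section{Nest-Set Width}
\label{sec:nsw}

The following notions are from~\cite{Lan}.

\begin{definition}[Nest-Sets and Their Width]
A non-empty set $s\subseteq V(H)$ is a \emph{nest-set} of $H$ if
\[
\{e\setminus s\mid e \text{ is an edge of $H$ that meets } s\}
\]
is a chain. A \emph{nest-set elimination ordering} of $H$ is an ordered partition $(s_1,\dots,s_\ell)$ of $V(H)$ in which each $s_i$ is a nest-set of $H[s_i\cup\dots\cup s_\ell]$. Its \emph{width} is the largest $|s_i|$. The \emph{nest-set width} $\nsw(H)$ is the least width of such an ordering, and $\nsw(q)=\nsw(H(q))$.
\end{definition}

Our algorithm will take whichever small nest-set it finds first. The next lemma shows that it cannot get stuck. It is a form of the closure under vertex deletion observed in~\cite{Lan}.

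\begin{lemma}
\label{lem:greedy}
If $\nsw(H)\le k$ and $\emptyset\ne U\subseteq V(H)$, then $H[U]$ has a nest-set of size at most $k$.
\end{lemma}

\begin{proof}
Take an ordering $(s_1,\dots,s_\ell)$ of width at most $k$, let $s_i$ be its first set that meets $U$, and put $s=s_i\cap U$. Then $U\subseteq s_i\cup\dots\cup s_\ell$. So each edge of $H[U]$ that meets $s$ has the form $e\cap U$, where $e$ is an edge of $H[s_i\cup\dots\cup s_\ell]$ that meets $s_i$. The sets $e\setminus s_i$ form a chain, and hence so do the sets $(e\setminus s_i)\cap U=(e\cap U)\setminus s$.
\end{proof}

\section{The Complexity of Finding Nest-Sets}
\label{sec:find}

For fixed $k$, a nest-set of size at most $k$ can be found by trying all candidates, and the main theorem needs nothing more. This section removes $k$ from the exponent of $\norm{H}$. Like the algorithm in~\cite{Lan}, ours grows a set by resolving conflicts between incomparable edges. It treats one conflict at a time, as in the usual search tree for vertex cover.

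\begin{lemma}
\label{lem:branch}
Given $H$ and $k\ge1$, one can find a nest-set of size at most $k$, or report that there is none, in time $2^k\norm{H}^{O(1)}$.
\end{lemma}

\begin{proof}
Suppose a non-empty set $s$ is not a nest-set. Then there are edges $e,f$ meeting $s$ and vertices $x\in e\setminus f$ and $y\in f\setminus e$, both outside $s$. Every nest-set $s^*\supseteq s$ contains $x$ or $y$, since otherwise $e\setminus s^*$ and $f\setminus s^*$ would be incomparable.

Start a search from each singleton. At a set $s$, return $s$ if it is a nest-set. Otherwise, if $|s|<k$, choose $x,y$ as above and continue with both $s\cup\{x\}$ and $s\cup\{y\}$. If $s^*$ is a nest-set of size at most $k$, some branch stays inside $s^*$ until it reaches a nest-set. Each search tree has fewer than $2^k$ nodes, and each node takes polynomial time.
\end{proof}

\begin{corollary}
\label{cor:order}
Given $H$ and $k\ge 1$, one can find a nest-set elimination ordering of width at most $k$, or report that $\nsw(H)>k$, in time $2^k\norm{H}^{O(1)}$.
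\end{corollary}

\begin{proof}
Repeatedly find and delete a nest-set of size at most $k$. If all vertices are deleted, we have the ordering. If a search fails earlier, then $\nsw(H)>k$ by Lemma~\ref{lem:greedy}.
\end{proof}

The time is polynomial for $k=O(\log\norm{H})$, a range for which Del Pia and Khajavirad~\cite{DK} left the complexity of this task open.

\section{Nest-Set Width \& Query Evaluation}
\label{sec:main}

We now turn to the main theorem.

\begin{theorem}[Lanzinger~\cite{Lan}]
\label{thm:main}
For every fixed $k$, the evaluation problem for conjunctive queries with negation of nest-set width at most $k$ is decidable in time polynomial in the combined size of the query and the database.
\end{theorem}

\subsection{Relation to Earlier Proofs}
\label{sec:previous}

The proof in~\cite{Lan} first makes the query safe and pads the domain to a power of two. To remove a nest-set $s$, it joins the positive literals that meet $s$ and rewrites the result as one positive and one negative literal. It then widens the negative literals so that each contains all of $s$, encodes the domain in binary, removes the bits one by one with Brault-Baron's resolution argument~\cite{BB}, and decodes. We keep the overall plan of removing nest-sets without enlarging the instance, but need none of these steps.

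Capelli et al.~\cite{CCIS} solve the harder problem of direct access to the answers, for a larger class of queries. Their route to bounded nest-set width consists of a compilation algorithm, a bound on the size of its circuits in terms of hyperorder width, and a comparison of the two widths. Frisk and Koutris~\cite{FK} obtain constant-delay enumeration under a fractional version of that measure. They treat the query as fixed, and their elimination step can create exponentially many literals.

The closest precursors of our step concern a single variable. Brault-Baron, Capelli and Mengel~\cite[Theorem~10]{BCM} remove a nest point, that is, a nest-set of size one, from weighted constraints with default values. They project each table and give its tuples new weights, which are quotients of partial sums along the chain. Our step can be read as a Boolean counterpart of theirs. Zhao, Fan, Ouyang and Koutris~\cite{ZFOK}, working with signed-acyclic queries, likewise keep those projected negative tuples that have no extension. For CNF formulas, the appendix of~\cite{Lan} shows that resolution on a nest-set produces only truncations of old clauses. Whole sets of Boolean variables are also eliminated in polynomial optimization~\cite{DK,Bor}.

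What we add is that projecting and filtering removes an entire nest-set over any finite domain, with one test for both signs, and that this can be verified without induction along the chain.

\subsection{Eliminating a Nest-Set}

\begin{definition}[Reduct]
\label{def:reduct}
Let $\emptyset\ne s\subseteq\vars(q)$. An assignment $t$ to some of the variables outside $s$ is \emph{blocked} if, for every $b\in\Dom^s$, the assignment $t\cup b$ violates some literal of $q$.

The \emph{reduct} $q/s$ keeps the literals whose scopes are disjoint from $s$. It replaces every other literal $L$ by a literal $L'$ with the same sign, scope $X_L\setminus s$, and table
\[
T_{L'}=
\begin{cases}
\{t\in\pi_{X_L\setminus s}(T_L)\mid t\text{ is not blocked}\} & \text{if $L$ is positive,}\\[2pt]
\{t\in\pi_{X_L\setminus s}(T_L)\mid t\text{ is blocked}\} & \text{if $L$ is negative.}
\end{cases}
\]
\end{definition}

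All tests for being blocked refer to the old instance $q$. By construction, $H(q/s)=H(q)-s$, the number of literals is unchanged, and no scope or table grows.

\begin{example}
Over $\Dom=\{0,1\}$, consider $P(x,y)\wedge\neg A(x,u)\wedge\neg B(y,u,w)$ with
\[
P=\{(0,0),(1,1)\},\qquad A=\{(0,0)\},\qquad B=\{(1,0,0),(1,1,0)\}.
\]
The set $s=\{x,y\}$ is a nest-set, with chain $\emptyset\subset\{u\}\subset\{u,w\}$. The projected tuples are the empty tuple for $P$, the tuple $u=0$ for $A$, and $(u,w)=(0,0)$ and $(u,w)=(1,0)$ for $B$. Only $(u,w)=(0,0)$ is blocked: $P$ forces $x=y$, $\neg A$ excludes $x=0$, and $\neg B$ excludes $y=1$. So the reduct says exactly that $(u,w)\ne(0,0)$. Three literals cause this obstruction together, and the one that is highest in the chain records it.
\end{example}

The same happens in general.

\begin{lemma}
\label{lem:elim}
Let $s$ be a nest-set of $H(q)$ and let $a\in\Dom^{\vars(q)\setminus s}$. Then $a$ is a solution of $q/s$ if and only if $a\cup b$ is a solution of $q$ for some $b\in\Dom^s$.
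\end{lemma}

\begin{proof}
Suppose $a\cup b$ is a solution of $q$. Then $a$ violates no unchanged literal, and $b$ witnesses that no restriction of $a$ is blocked. Hence $a$ violates no new negative literal. For a new positive literal $L'$, the unblocked tuple $a[X_L\setminus s]$ is a restriction of $(a\cup b)[X_L]\in T_L$, so it lies in $T_{L'}$. Thus $a$ is a solution of $q/s$.

Conversely, let $a$ be a solution of $q/s$, and suppose that for every $b\in\Dom^s$ the assignment $a\cup b$ violates some literal $L_b$ of $q$. The scope of each $L_b$ meets $s$, since $a$ violates no unchanged literal. So the sets $X_{L_b}\setminus s$ form a chain. Choose $c\in\Dom^s$ for which this set is largest, and put
\[
L=L_c,\qquad t=a[X_L\setminus s].
\]
For every $b$, the assignment $t\cup b$ is a restriction of $a\cup b$ that is still defined on all of $X_{L_b}$, so it violates $L_b$. Hence $t$ is blocked. If $L$ is positive, this gives $t\notin T_{L'}$. If $L$ is negative, then $t$ is a restriction of $(a\cup c)[X_L]\in T_L$, and so $t\in T_{L'}$. In both cases $a$ violates $L'$, a contradiction.
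\end{proof}

\subsection{The Evaluation Procedure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the following procedure.
\begin{enumerate}
\item While $q$ has a variable, find a smallest nest-set $s$ of $H(q)$ and replace $q$ by $q/s$.
\item Accept if and only if the empty assignment violates no literal of $q$.
\end{enumerate}
By Lemma~\ref{lem:elim}, each round preserves the existence of a solution, so the answer is correct.

There are at most $N$ rounds. In each of them the current hypergraph is $H[U]$, where $H$ is the hypergraph of the input and $U$ is the set of remaining variables. So $|s|\le k$ by Lemma~\ref{lem:greedy}, and trying sets in order of size finds $s$ in time $N^{k+O(1)}$. Since no scope or table grows, the instance always has size $N^{O(1)}$. To compute $q/s$, check each projected tuple, combined with each of the at most $|\Dom|^k$ assignments to $s$, against each literal. This takes time $|\Dom|^kN^{O(1)}$. As $|\Dom|\le N$, the total is $N^{k+O(1)}$.
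\end{proof}

The faster search of Section~\ref{sec:find} sharpens the bound.

\begin{corollary}
\label{cor:time}
A conjunctive query with negation of nest-set width at most $k$ can be evaluated in time $\max\{2,|\Dom|\}^k\,N^{O(1)}$. The constant in the exponent of $N$ is absolute, and neither $k$ nor an ordering has to be supplied.
\end{corollary}

\begin{proof}
In each round, find $s$ by running Lemma~\ref{lem:branch} with size bounds $1,2,\dots$ until it succeeds. This takes time $2^kN^{O(1)}$.
\end{proof}

For comparison, the bound in~\cite{Lan} for one elimination is $|R_{\max}|^k|\Dom|^kN^{O(1)}$, where $R_{\max}$ is the largest relation.

\subsection{An Application to SAT}

The nest-set width of a CNF formula is that of the hypergraph whose edges are the variable sets of its clauses.

\begin{corollary}
Satisfiability of a CNF formula $F$ of nest-set width at most $k$ is decidable in time $2^k|F|^{O(1)}$.
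\end{corollary}

\begin{proof}
Take $\Dom=\{0,1\}$. Represent each clause by a negative literal on the same variables, whose table holds the assignments that falsify the clause. There is at most one such assignment. The hypergraph and the solutions are unchanged, so Corollary~\ref{cor:time} applies.
\end{proof}

Nest-set width never exceeds the number of variables. The base $2$ therefore cannot be replaced by a smaller constant unless the Strong Exponential Time Hypothesis~\cite{IP} fails.

\section{Conclusion \& Outlook}
\label{sec:conclusion}

Tractability under bounded nest-set width comes down to one observation. When an assignment has no extension to a nest-set, the literals responsible form a chain outside that set, and the highest of them has enough variables to record the failure. If that literal is negative, the tuple to be recorded is already in the projection of its table. If it is positive, a deletion suffices. In neither case does a table grow.

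We have treated only the decision problem. It is natural to ask whether an equally short argument gives counting, where the weighted rule of~\cite{BCM} also requires control of the size of the numbers, or reaches the larger classes of~\cite{CCIS}.

\end{document}
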